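# Worst-case complexity of the generalized primal affine scaling algorithm for smooth convex programs: a transition at $r=3/2$

Claude

*Autonomous unpublished manuscript*

The generalized primal affine scaling algorithm minimizes a convex function over a polyhedron by line searches along the steepest descent direction of the metric $\mathbf X^{-r}$, $r\ge1$. We study how many iterations it needs to reach an objective gap $\varepsilon$, in the worst case over all constraint matrices, degenerate or not. We fix the dimension, the safety factors $\beta$ and $\delta$, and bounds on the starting point, the level set, the gradient and its Lipschitz constant $L$. The count is $O(1/\varepsilon)$ for $3/2<r<2$, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ for $r=2$ and $O(\varepsilon^{1-r})$ for $r>2$, and examples attain these orders. For sufficiently large $\beta$, the first bound extends to $r=3/2$ and all constants are polynomial in the dimension. Below $3/2$, provided that $L\ge3\beta/\delta$, no single power of $1/\varepsilon$ bounds the count in all dimensions. For $1<r<3/2$, programs with $2J+4$ variables can need $\Omega(\varepsilon^{-1-J(3-2r)/3})$ iterations. For $r=1$, programs with six variables can need $\exp(\Omega(1/\varepsilon))$.

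Keywords: Interior Point Algorithms; Affine Scaling Algorithms; Convex Programming; Iteration Complexity

## 1 Introduction

This paper concerns the choice of the exponent in *generalized affine scaling*. Cunha, Pinto, Oliveira and da Cruz Neto [1] attached to each metric $\mathbf X^{-r}$, $r\ge1$, an algorithm for linearly constrained convex programming, called GPAS. An iteration consists of one weighted least squares problem and one line search. The exponent $r=2$ gives Dikin's direction [2], applied to convex objectives in [3], and $r=1$ gives the multiplicative direction [4,5].

For nondegenerate problems, it is proved in [1] that all accumulation points are optimal. That theorem does not distinguish between exponents. The experiments in [1] do: intermediate values of $r$ performed much better than both classical ones. The dependence on $r$ is the first question left open there.

For linear objectives, long-step convergence without nondegeneracy is treated in [6,7], and Mascarenhas [8] showed that very long steps can fail. The results closest to ours are due to Tseng, Bomze and Schachinger [9], who study the same directions, and to Bomze, Mertikopoulos, Schachinger and Staudigl [10], who allow other Hessian metrics. Their rates concern quadratic objectives, with constants that depend on the individual problem. We know of no earlier rate for GPAS on general smooth convex programs that is independent of the constraint matrix.

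More is known for two related schemes. For $r<2$, the continuous trajectory has gap $O(1/t)$ [11] and mirror descent has gap $O(1/k)$ [12,13]. For logarithmic barriers the rate is $O(\log k/k)$ [13,14], and De Marchi, Malitsky and Taylor [14] show that the logarithm cannot be removed in general. A mirror step over a general polyhedron, however, is itself a nonlinear program. GPAS linearizes that step, and the linearization errors accumulate near the boundary.

We show that the effect of these errors changes abruptly at $r=3/2$, a value that plays no role in the bounds just quoted. We work in fixed dimension, with fixed safety factors, and with uniform bounds on the starting point, the level set and the smoothness of the objective.

- For $r>3/2$, GPAS has a rate that is uniform over all constraint matrices, and we determine its exact order. The same holds at $r=3/2$ when the safety factor $\beta$ is large enough.
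- For $r<3/2$, if the Lipschitz constant of the gradient may be as large as $3\beta/\delta$, there is no polynomial bound in $1/\varepsilon$ whose degree is independent of the dimension.

Here is an informal reason for the value $3/2$. After $k$ iterations, a coordinate $x_i$ can be as small as $k^{-1/(r-1)}$, and the remaining gap is about $1/k$. A relative change $\xi$ in that coordinate uses about $x_i^{2-r}\xi^2$ of the gap. The squared relative changes, which measure the linearization error, can therefore add up to $k^{(3-2r)/(r-1)}$. This is bounded precisely when $r\ge3/2$.

Our upper bounds use the Bregman potential of [11]. The comparison of a linear update with a mirror step also appears, on the simplex, in online learning [15]. The idea that a zigzag can drive the iterates towards a wrong face goes back to [8]. In our examples the relative steps are small, and the zigzag comes from the curvature of the objective.

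Section 2 states the algorithm and proves the upper bounds. Section 3 constructs the slow instances. Section 4 combines the two, and Section 5 lists the remaining questions.

## 2 Upper Bounds for the Generalized Primal Affine Scaling Method

### 2.1 *Introduction*

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and consider

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad \mathbf Ax=b,\quad x\ge0 .
$$

For feasible $x>0$, put $\mathbf X=\operatorname{diag}(x)$ and

$$
s(x)=\nabla f(x)-\mathbf A^T(\mathbf A\mathbf X^r\mathbf A^T)^{-1}\mathbf A\mathbf X^r\nabla f(x),\qquad d(x)=\mathbf X^rs(x).
$$

Then $\mathbf Ad(x)=0$, and

$$
s(x)^Th=\nabla f(x)^Th\ \text{ whenever }\mathbf Ah=0,\qquad \nabla f(x)^Td(x)=\sum_i x_i^rs_i(x)^2. \tag{1}
$$

**Algorithm GPAS** [1]. Given a feasible $x^0>0$, $\beta>0$ and $\delta\in(0,1)$, compute for $k=0,1,\dots$

$$
\begin{aligned}
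s^k&=s(x^k),\qquad d^k=d(x^k),\\
\mu_k&=\max\{0,\ \max_i d_i^k/x_i^k\},\qquad \alpha_k=\delta/(\beta+\mu_k),\\
t_k&\in\arg\min\{f(x^k-td^k):0\le t\le\alpha_k\},\\
x^{k+1}&=x^k-t_kd^k .
\end{aligned}
$$

If $d^k=0$ we take $t_k=\alpha_k$. Other ties are broken arbitrarily.

Fix $n$, $R\ge1$ and $G,L>0$, and let $Q=[0,R]^n$. The class $\mathcal C(n,R,G,L)$ consists of the instances that satisfy the following conditions.

**Assumption 1:** $\mathbf A$ has full row rank, $\mathbf Ax^0=b$, and $x_i^0\ge1/R$ for all $i$.

**Assumption 2:** Every feasible $x$ with $f(x)\le f(x^0)$ lies in $Q$.

**Assumption 3:** For $x,x'\in Q$, we have $\|\nabla f(x)\|_1\le G$ and $\|\nabla f(x)-\nabla f(x')\|_2\le L\|x-x'\|_2$.

No nondegeneracy, strict complementarity or bound on a condition number is assumed. Let $f^*$ be the optimal value, and call $x$ *$\varepsilon$-optimal* if $f(x)-f^*\le\varepsilon$. We write $N_r(\varepsilon)$ for the supremum, over the class and over all runs, of the index of the first $\varepsilon$-optimal iterate. The parameters $\beta$ and $\delta$ do not depend on $\varepsilon$.

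We use one result on scaled projections, which goes back to Dikin.

**Lemma 2.1** ([16,17]) *If $\mathbf A$ has full row rank, the matrices $(\mathbf A\mathbf D\mathbf A^T)^{-1}\mathbf A\mathbf D$ are bounded as $\mathbf D$ ranges over the positive diagonal matrices.*

This bound is not uniform in $\mathbf A$. We will apply it only to a single limiting instance.

### 2.2 *Complexity of the Algorithm for $r\ge3/2$*

Define the relative steps and their largest square by

$$
\xi_i^k=t_k(x_i^k)^{r-1}s_i^k,\qquad \omega_k=\max_i(\xi_i^k)^2,
$$

so that $x_i^{k+1}=x_i^k(1-\xi_i^k)$. Put $\Delta_k=f(x^k)-f(x^{k+1})$ and

$$
\bar t=\frac{\delta}{\beta},\qquad \underline t=\min\Big\{\frac{\bar t}2,\frac1{LR^r}\Big\},\qquad H=2\bar t\max\{1,\bar tLR^r\}.
$$

**Lemma 2.2** *The iterates lie in $Q$ and satisfy:*

(a) *$0\le t_k\le\bar t$, and $\xi_i^k\le\delta$ for all $i$;*

(b) *$\sum_i(x_i^k)^{2-r}(\xi_i^k)^2\le H\Delta_k$;*

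(c) *$t_k\ge\underline t$ or $\omega_k\ge\delta^2/4$.*

*Proof* Membership in $Q$ follows from Assumption 2. Part (a) and the case $d^k=0$ are immediate.

Otherwise, let $g^2=\sum_i(x_i^k)^r(s_i^k)^2$ and $h(t)=f(x^k-td^k)$. The segment $[x^k,x^{k+1}]$ lies in $Q$, and $\|d^k\|_2^2\le R^rg^2$. By (1),

$$
h'(t)\le-g^2(1-LR^rt),\qquad 0\le t\le t_k.
$$

Hence $\Delta_k\ge\frac12\min\{t_k,1/(LR^r)\}g^2$. The sum in (b) equals $t_k^2g^2$, so (b) follows.

If $t_k<\alpha_k$, then $h'(t_k)\ge0$, and so $t_k\ge1/(LR^r)$. Thus $t_k<\underline t$ forces $t_k=\alpha_k<\bar t/2$. In that case $\mu_k>\beta$ and $t_k\mu_k>\delta/2$, which proves (c). □

Call a positive sequence $x^{k+1}=x^k-t_kd(x^k)$ in $Q$ *admissible* if it satisfies (a)–(c). The next four results use only these facts:

- Assumption 1 holds and the sequence is admissible;
- $f$ is convex and continuously differentiable on $Q$, with $\|\nabla f\|_1\le G$;
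- $z\in Q$ is a feasible point such that $F_k:=f(x^k)-f(z)\ge0$ for all $k$.

In particular, $F_k$ is nonincreasing and $F_0\le RG$.

Let $r>1$. Let $\ell$ be the primitive of $t^{1-r}$ with $\ell(0)=0$ if $r<2$, and with $\ell(R)=0$ if $r\ge2$. Set

$$
S(y,x)=\frac1{r-1}\sum_iy_ix_i^{1-r},\qquad W(y,x)=S(y,x)+\sum_i\ell(x_i),\qquad \kappa=\frac r2(1-\delta)^{-r-1}.
$$

**Lemma 2.3** *For every feasible $y$,*

$$
W(y,x^{k+1})\le W(y,x^k)+t_k\nabla f(x^k)^T(y-x^k)+\kappa\sum_iy_i(x_i^k)^{1-r}(\xi_i^k)^2. \tag{2}
$$

*Proof* The $i$th summand of $W(y,\cdot)$ has derivative $(x_i-y_i)x_i^{-r}$, and its second derivative is at most $ry_ix_i^{-r-1}$. On the segment $[x^k,x^{k+1}]$ we have $x_i\ge(1-\delta)x_i^k$. Taylor's formula and (1) give (2). □

We first treat $3/2\le r<2$. Write

$$
\nu=\frac{2-r}{r-1}\in(0,1],\qquad U_k=W(z,x^k),\qquad V_k=W(x^0,x^k).
$$

In this range $W(y,x)\ge\sum_iy_ix_i^{1-r}$. In particular $(x_i^k)^{1-r}\le RV_k$, and so $(x_i^k)^{r-2}\le(RV_k)^\nu$. By (2), convexity and Lemma 2.2(b),

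$$
U_{k+1}\le(1+\kappa\omega_k)U_k-t_kF_k,\qquad
V_{k+1}\le(1+\kappa\omega_k)V_k+RGt_k,\qquad
\omega_k\le H(RV_k)^\nu\Delta_k. \tag{3}
$$

The matrix does not appear in (3). We now show that one inequality, checked at a single iterate, controls the rest of the run.

**Proposition 2.4** *Let $3/2\le r<2$, and suppose that for some $j$*

$$
\kappa H(eR)^\nu\,(V_jF_j+eRGU_j)^\nu\,F_j^{1-\nu}\le1. \tag{4}
$$

*Then, for all $k>j+8/\delta^2$,*

$$
F_k\le\frac{eU_j}{\underline t\,(k-j-8/\delta^2)}. \tag{5}
$$

*Proof* We show by induction on $k\ge j$ that $\kappa\sum_{l=j}^{k-1}\omega_l\le1$. Assume this for $k$, and put $T_l=\sum_{i=j}^{l-1}t_i$. The products $\prod_{i=j}^{l-1}(1+\kappa\omega_i)$ lie in $[1,e]$ for $l\le k$. Dividing the first two recursions in (3) by these products and summing, we get

$$
\sum_{l=j}^{k-1}t_lF_l\le eU_j,\qquad V_l\le e(V_j+RGT_l)\quad(j\le l\le k). \tag{6}
$$

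Exchanging the order of summation gives

$$
\sum_{l=j}^kT_l\Delta_l=\sum_{i=j}^{k-1}t_i(F_{i+1}-F_{k+1})\le eU_j .
$$

Therefore $\sum_{l=j}^kV_l\Delta_l\le e(V_jF_j+eRGU_j)$. Since $\nu\le1$, Hölder's inequality yields

$$
\sum_{l=j}^kV_l^\nu\Delta_l\le e^\nu(V_jF_j+eRGU_j)^\nu F_j^{1-\nu}.
$$

By (4) and the last inequality in (3), $\kappa\sum_{l=j}^k\omega_l\le1$. This completes the induction.

As $\kappa\ge1/2$, Lemma 2.2(c) shows that at most $8/\delta^2$ indices $l\ge j$ have $t_l<\underline t$. Now (5) follows from (6) and the monotonicity of $F_k$. □

**Lemma 2.5** *Let $3/2<r<2$. For each fixed admissible sequence, $U_k=O(1)$, $V_k=O(k)$ and $F_k=O(1/k)$. Consequently, the left side of (4) tends to zero as $j\to\infty$.*

*Proof* The constants in this proof may depend on the instance, the sequence and $z$.

By Lemma 2.1, $\{s^k\}$ is bounded. Hence $|\xi_i^k|=O(t_k)$, and Lemma 2.2(c) gives $\inf_kt_k>0$. Also,

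$$
(x_i^{k+1})^{1-r}-(x_i^k)^{1-r}\le(r-1)(1-\delta)^{-r}t_k|s_i^k|. \tag{7}
$$

Thus $U_k$ and $V_k$ are $O(k)$.

Let $\bar x$ be an accumulation point, and put

$$
\bar F_k=f(x^k)-f(\bar x),\qquad D_k=W(\bar x,x^k)-\inf_{x>0}W(\bar x,x).
$$

The $i$th summand of $W(\bar x,\cdot)$ decreases strictly up to $\bar x_i$, increases strictly afterwards, and is continuous at $\bar x_i$. So $\liminf D_k=0$, and there is $\eta>0$ such that $D_k\le\eta$ implies $x^k\ge\bar x/2$. Whenever $D_k\le\eta$, inequality (2) and Lemma 2.2(b) give

$$
D_{k+1}+2\kappa H\bar F_{k+1}\le D_k+2\kappa H\bar F_k-t_k\bar F_k .
$$

Since $\bar F_k\downarrow0$, some index has $D_k+2\kappa H\bar F_k\le\eta$, and the inequality holds from that index on. Hence $\sum_k\bar F_k<\infty$. By monotonicity, $\bar F_k=O(1/k)$.

We now return to $z$. If $z_i>0$, then $z_i/x_i^k\le z_i^{-\nu}U_k^{1+\nu}$. So (2) and Lemma 2.2(b) give a constant $C$ with

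$$
U_{k+1}\le U_k+CU_k^{1+\nu}\Delta_k-t_kF_k. \tag{8}
$$

By convexity of $t\mapsto t^{-\nu}$, we get $U_{k+1}^{-\nu}\ge U_k^{-\nu}-\nu C\Delta_k$. Therefore

$$
U_k^{-\nu}\ge U_j^{-\nu}-\nu C\bar F_j\qquad(k\ge j).
$$

The right side is positive for large $j$, because $U_j=O(j)$, $\bar F_j=O(1/j)$ and $\nu<1$. Thus $\{U_k\}$ is bounded. Summing (8) gives $\sum_kF_k<\infty$, and so $F_k=O(1/k)$. □

For $r\ge2$ we set $\nu=0$. We also define

$$
\Lambda_r(k)=\begin{cases}1,&r<2,\\ 1+\log k,&r=2,\\ k^{(r-2)/(r-1)},&r>2.\end{cases}
$$

**Proposition 2.6** *Let $r\ge2$. Then $F_k\le Cn(\beta+L)\Lambda_r(k)/k$ for all $k\ge1$, where $C$ depends only on $r,\delta,R$ and an upper bound for $HG$.*

*Proof* All constants below have the stated dependence. By Lemma 2.2(b),

$$
\sum_k\omega_k\le R^{r-2}HF_0\le R^{r-1}HG.
$$

Put $M(x)=-\sum_i\ell(x_i)$, which is nonnegative on $Q$. Summing (2) gives

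$$
S(y,x^k)\le S(y,x^0)+M(x^k)+\sum_{l<k}t_l\nabla f(x^l)^T(y-x^l)+\kappa(r-1)\sum_{l<k}\omega_lS(y,x^l). \tag{9}
$$

Since $-\ell(t)=o(t^{1-r})$ as $t\downarrow0$, we have $M(x)\le\frac12S(x^0,x)+Cn$. Take $y=x^0$ in (9) and use $G\bar t\le HG$. The discrete Gronwall inequality gives $S(x^0,x^k)\le C(n+k)$.

The function $-\ell(t)$ is increasing and concave as a function of $t^{1-r}$. By Jensen's inequality, $M(x^k)\le Cn\Lambda_r(k)$.

Now take $y=z$ in (9). Convexity and a second use of Gronwall's inequality give

$$
\sum_{l<k}t_lF_l\le Cn\Lambda_r(k).
$$

By Lemma 2.2(c), at most $C$ indices have $t_l<\underline t$. Also $1/\underline t\le C(\beta+L)$. This proves the claim for all $k$ larger than a constant. For the remaining $k$, use $F_k\le RG\le C\beta$. □

We can now state the main theorem of this section.

**Theorem 2.7** *The following bounds hold for every run of GPAS on every instance of $\mathcal C(n,R,G,L)$, and for all $k\ge1$.*

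(a) *Let $r>3/2$, and let $\beta>0$ and $\delta\in(0,1)$ be arbitrary. There is a constant $C$, depending only on $r,\beta,\delta,n,R,G,L$, such that*

$$
f(x^k)-f^*\le C\,\frac{\Lambda_r(k)}k .
$$

(b) *Let $r\ge3/2$. There is a constant $C$, depending only on $r,\delta,R$, such that $\beta\ge C\max\{Gn^\nu,\sqrt{LGn^\nu}\}$ implies*

$$
f(x^k)-f^*\le C\,n(\beta+L)\,\frac{\Lambda_r(k)}k .
$$

*Proof* Take $z$ optimal. The hypothesis of (b) makes $HGn^\nu$ as small as we wish, if $C$ is large. For $r\ge2$, both parts follow from Proposition 2.6. So let $r<2$.

For (b), note that $U_0$ and $V_0$ are $O(n)$ and that $F_0\le RG$. At $j=0$ the left side of (4) is therefore $O(HGn^\nu)$, and (4) holds. For $k\ge16/\delta^2$ the claim follows from (5). For smaller $k$ it follows from $F_k\le RG$ and the hypothesis on $\beta$.

Suppose that (a) fails. Then there is a sequence of instances and runs along which $\sup_kkF_k\to\infty$. We may take the rows of each matrix orthonormal, since $s(x)$ depends only on the row space. We may also take $f(0)=0$. By compactness, the Arzelà–Ascoli theorem and a diagonal argument, there is a subsequence along which:

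- the matrices have the same size and converge;
- the points $x^0$ and $z$ converge;
- the functions and their gradients converge uniformly on $Q$;
- $t_k$ converges for each $k$.

The limiting matrix has orthonormal rows, and all runs satisfy $x_i^k\ge(1-\delta)^k/R$. By induction on $k$, each $x^k$ and $s^k$ converges. Conditions (a)–(c) of Lemma 2.2 and the inequalities $F_k\ge0$ pass to the limit. The limiting sequence is therefore admissible for the limiting data.

By Lemma 2.5, that sequence satisfies (4) strictly at some index $j$. By continuity, all sufficiently late runs of the subsequence satisfy (4) at the same $j$, with $U_j$ bounded. Then (5) and $F_k\le RG$ bound $\sup_kkF_k$ uniformly over these runs, a contradiction. □

For $3/2<r<2$, the constant in part (a) comes from compactness and is not explicit.

## 3 Lower Bounds for the Generalized Primal Affine Scaling Method

### 3.1 *Introduction*

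In this section $R\ge6$, $G>0$, and every run starts at the vector of ones. An example extends to higher dimensions by adding variables constrained to equal $1$. Asymptotic statements refer to $\varepsilon\to0$, with the class and the parameters fixed. We write $a_+=\max\{a,0\}$.

We begin by showing that the orders in Theorem 2.7 are attained.

**Proposition 3.1** *Let $n\ge3$ and $L>0$.*

(a) *If $r>1$, then $N_r(\varepsilon)=\Omega(\varepsilon^{-1}+\varepsilon^{1-r})$.*

(b) *$N_2(\varepsilon)=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$.*

*Proof* For (a), minimize $\sigma x_1$ subject to $x_1+x_2=2$ and $x\ge0$. Here $0\le s_1\le\sigma$. By (7), $x_1^{1-r}$ grows by $O(\sigma)$ per iteration. The gap is $\sigma x_1$. The choices $\sigma=2\varepsilon$ and $\sigma=G$ give the two terms.

For (b), use two nonnegative variables $v,u$ that occur in no equality constraint. Put

$$
g=\sqrt{v^2+(6-u)^2}-(6-u),\qquad f=\sigma\big[g^2-\eta u+(u-4)_+^2\big],\qquad \varepsilon=\sigma\eta .
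$$

The function $g$ is nonnegative and convex. Its square is positively homogeneous of degree two about $(0,6)$ and smooth elsewhere, so it has a Lipschitz gradient. For $\eta\le0.01$, the level set lies in $\{v\le2,\ u\le5\}$. Thus the instance belongs to the class if $\sigma$ is a small constant.

On the level set, $g\ge v^2/13$ and $\partial_ug\ge v\,\partial_vg/13\ge0$. The relative step of $v$ lies in $[0,\delta]$, so it is at least $(1-\delta)\log(v^k/v^{k+1})$. Moreover, $1/u^{k+1}\ge1/u^k+t_k\,\partial_uf(x^k)$. Summation gives

$$
\frac1{u^k}\ge1+\frac{1-\delta}{13}\log\frac1{v^k}-\sigma\eta\bar t\,k .
$$

Since $f^*\le-4\sigma\eta$, an $\varepsilon$-optimal iterate has $u^k\ge3$ and $g^2\le2\eta$. The latter gives $v^k=O(\eta^{1/4})$. Hence $k=\Omega(\eta^{-1}\log\eta^{-1})$. □

### 3.2 *Complexity of the Algorithm for $1\le r<3/2$*

From now on, $1\le r<3/2$ and $L\ge3\beta/\delta$. Multiplying $f$ and $\beta$ by the same positive number leaves the iterates unchanged. We may therefore assume that $\beta=\delta$. Then $\bar t=1$ and $L\ge3$.

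Fix $J\ge1$. The $2J+4$ variables are $v,w,u,\tau$ and $p_j,q_j$ for $1\le j\le J$. Let $T$ be large and put $\eta=1/T$. The equality constraints are

$$
w=(1-\eta)v+\eta(2-u),\qquad p_j=(1-\theta_j)v+\theta_j+\lambda\theta_j^{r/2}(q_j-1). \tag{10}
$$

The positive parameters $\lambda,\rho,\sigma$ and $\theta_1\ge\dots\ge\theta_J$ are chosen below. Put

$$
a_j=\frac{\rho\,\theta_j^{1-r/2}}{\lambda},\qquad \zeta_j=1+\frac{q_j-1}{a_j},\qquad
\psi(\zeta)=\begin{cases}3\zeta,&|\zeta|\le1/2,\\ \zeta+\operatorname{sign}\zeta,&|\zeta|\ge1/2.\end{cases}
$$

Let $\phi_j(q_j)$ be the convex function with minimum value $0$ whose derivative is $a_j\psi(\zeta_j)$, truncated to $[-\sigma,\sigma]$. The objective and the accuracy are

$$
f=\sigma\big[v-3\eta u+(u-4)_+^2+(\tau-4)_+^2\big]-8Ja_1\tau+\sum_j\phi_j(q_j),\qquad \varepsilon=\frac{\sigma}{2T}. \tag{11}
$$

The variables have the following roles. The objective first pushes $v$ down, but $v$ must rise above $\eta$ before the gap can reach $\varepsilon$. Each $q_j$ oscillates, and the steady progress of $\tau$ keeps the line search from damping the oscillation. Once $v\le\theta_j$, the oscillation of $q_j$ pushes $v$ much further down.

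**Choice of the parameters.** First choose $\lambda\in(0,1)$ small in terms of $J$. Then choose $\rho_0\in(0,1/10)$ small in terms of $J$ and $\delta$. The proof of Lemma 3.3 specifies how small. Fix $\sigma>0$ with

$$
\sigma\le\rho_0^2/5120,\qquad \sigma(J+4R+2)\le G.
$$

Put $K=\lfloor T/12\rfloor$, and distinguish two cases.

- If $1<r<3/2$, let $\gamma=(3-2r)/3$, $\rho=T^{\gamma-1/2}$ and $\theta_j^{1-r}=T^{1+(j-2)\gamma}$.
- If $r=1$, let $J=1$, $\rho=\rho_0$ and $\theta_1=2\exp(-\sigma K/7)$.

In both cases, as $T\to\infty$,

$$
T^2\theta_1\to0,\qquad Ta_1\to0,\qquad\text{and eventually}\quad\rho\le\rho_0,\quad\sigma\le\rho\,\theta_1^{1-r}. \tag{12}
$$

For $r=1$ this is clear. For $r>1$ we have $\gamma<1/3$, $\rho\theta_1^{1-r}=T^{1/2}$ and

$$
T^2\theta_1=T^{-\frac{2(3-2r)}{3(r-1)}},\qquad Ta_1=\lambda^{-1}T^{-\frac{(3-2r)(3-r)}{6(r-1)}}.
$$

This is where $r<3/2$ is used. All statements below are for sufficiently large $T$.

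**Lemma 3.2** *The following statements hold:*

(a) *The instance belongs to $\mathcal C(2J+4,R,G,L)$, and $v,w,p_j\le2$ on its level set;*

(b) *Every $\varepsilon$-optimal point has $u>3$;*

(c) *Every feasible point with $u>3$ has $v>\eta$ and $p_j\ge\eta/2$ for all $j$.*

*Proof* The vector of ones is feasible, and the rows of (10) are independent. The gradient is $3$-Lipschitz, and its $1$-norm on $Q$ is at most $\sigma(J+4R+2)$.

We have $f(x^0)=\sigma+o(1)$ and $\phi_j(q)\ge\sigma(q-1)-\sigma^2/2$. Also,

$$
f\ge\sigma\Big[v+\tfrac12(u-4)_+^2+\tfrac12(\tau-4)_+^2\Big]+\sum_j\phi_j(q_j)-o(1).
$$

On the level set, therefore, $v\le1+o(1)$, $u,\tau\le6$ and $q_j\le3$. By (10), $w,p_j\le2$. This proves (a).

Given a feasible point with $u\le3$, keep $\tau$ and move to $u=4$, $v=2\eta/(1-\eta)$, $q_j=1-a_j$. The new point is feasible. The objective decreases by at least $\sigma\eta\,(3-2/(1-\eta))>\varepsilon$, which proves (b).

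If $u>3$, then $w\ge0$ gives $v>\eta$. Hence $p_j\ge\eta-\theta_1^{1/2}\ge\eta/2$ by (12). □

Call an iterate *regular* if

- $1\le\tau\le3$ and $1/2\le|\zeta_j|\le3/2$ for all $j$;
- $u\le3/2$ when $r>1$, and $u\le3$ when $r=1$.

The starting point is regular. The bound on $\zeta_j$ implies

$$
q_j=1+o(1),\qquad (v+\theta_j)/2\le p_j\le v+2\theta_j. \tag{13}
$$

A superscript $+$ will denote the next iterate.

**Lemma 3.3** *A step from a regular iterate satisfies:*

(a) *$0.99\le t\le1$;*

(b) *$1/2\le|\zeta_j^+|\le3/2$ and $|\zeta_j^+-\zeta_j|\ge1$ for all $j$;*

(c) *$v^+\le2v$, $|u^+-u|\le6\eta$ and $0\le\tau^+-\tau\le48Ja_1$.*

*Proof* In this proof, $C$ denotes constants that depend only on $J$. The free variables in (10) are $v,u,\tau,q_j$. Applying (1) to the corresponding null vectors gives

$$
\begin{gathered}
s_v+(1-\eta)s_w+\sum_j(1-\theta_j)s_{p_j}=\sigma,\qquad s_u=\eta(s_w-3\sigma),\\
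s_\tau=-8Ja_1,\qquad s_{q_j}=a_j\psi(\zeta_j)-\lambda\theta_j^{r/2}s_{p_j}.
\end{gathered} \tag{14}
$$

Substituting into $\mathbf A\mathbf X^rs=0$, we obtain

$$
\begin{aligned}
(w^r+\eta^2u^r)\,s_w&=(1-\eta)v^rs_v+3\sigma\eta^2u^r,\\
(p_j^r+\lambda^2\theta_j^rq_j^r)\,s_{p_j}&=(1-\theta_j)v^rs_v+\rho\theta_jq_j^r\psi(\zeta_j).
\end{aligned}
$$

Thus $s_w=c_0s_v+h_0$ and $s_{p_j}=c_js_v+h_j$, where

$$
0\le c_0\le(v/w)^r,\qquad 0\le h_0\le3\sigma,\qquad 0\le c_j\le(v/p_j)^r,\qquad |h_j|\le3\rho\theta_j/p_j^r .
$$

The first equation of (14) now gives

$$
(1+c_0/2)\,|s_v|\le2\sigma+\sum_{j\ge1}|h_j|. \tag{15}
$$

Using (13), we conclude that

$$
|s_v|\le C(\sigma+\rho v^{1-r}),\qquad |s_{p_j}|\le C(\sigma+\rho p_j^{1-r}). \tag{16}
$$

We also have $|s_w|\le C(\sigma+\rho)$. For $r=1$ this follows directly from (15). For $r>1$, regularity gives $w\ge(v+\eta)/2$. Then (12) and (13) give $(v/w)^r|h_j|\le C\rho\theta_1\eta^{-r}\le C\rho$, and (15) applies again.

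For small $\rho_0$, these estimates yield

$$
|s_u|\le\eta,\qquad \max_ix_i^{r-1}|s_i|\le\delta/100.
$$

In particular $0.99\le\alpha\le1$, and (c) holds.

By (12), (13) and (16), $\lambda\theta_j^{r/2}|s_{p_j}|\le C\lambda^2a_j$. For small $\lambda$, therefore,

$$
|s_{q_j}-a_j\psi(\zeta_j)|\le a_j/100,\qquad |d_{q_j}|\le3a_j. \tag{17}
$$

On the search interval, $u$ and $\tau$ stay below $4$, so only the terms $\phi_j$ are nonlinear. By (1), for $0\le t\le\alpha$,

$$
\frac{d}{dt}f(x-td)\le-\tau^rs_\tau^2+3\sum_jd_{q_j}^2\le-64J^2a_1^2+27Ja_1^2<0 .
$$

The line search therefore returns $t=\alpha$, which proves (a).

Finally, $\zeta_j^+=\zeta_j-tq_j^rs_{q_j}/a_j$, where $tq_j^r\in[0.98,1.02]$. We have $\zeta_j-\psi(\zeta_j)=-\operatorname{sign}\zeta_j$ and $|\psi(\zeta_j)|\le5/2$. So (17) gives $|\zeta_j^++\operatorname{sign}\zeta_j|<0.1$, which proves (b). □

By Lemma 3.3 and $Ta_1\to0$, **the iterates $x^0,\dots,x^K$ are regular and have $u\le3/2$.**

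To measure how small $v$ has become, let $\Gamma(t)=(t^{1-r}-1)/(r-1)$, with $\Gamma(t)=-\log t$ if $r=1$. Define

$$
\Phi=\Gamma(v)+\sum_j(1-\theta_j)\Gamma(p_j),\qquad \Phi_1=\Phi+(1-\eta)\Gamma(w),\qquad \Phi_2=\Phi+(T-1)\Gamma(u).
$$

Both $\Phi_1$ and $\Phi_2$ vanish at $x^0$.

**Lemma 3.4** *For every step, regular or not, there is $E\ge0$ such that*

$$
\Phi_1^+\ge\Phi_1+\sigma t+E,\qquad \Phi_2^+\ge\Phi_2-2\sigma+E. \tag{18}
$$

*In addition:*

(a) *If the step starts at a regular iterate with $v\le\theta_j$, then $E\ge\rho^2\theta_j^{1-r}/512$;*

(b) *At a regular iterate, $\Phi_1\le(J+2)\Gamma(v/2)$ if $u\le3/2$, and $\Phi_2\le(J+2)\Gamma(v/2)$ if $u\ge1$.*

*Proof* Taylor's formula gives

$$
\Gamma(x_i^+)=\Gamma(x_i)+ts_i+e_i,\qquad e_i\ge\tfrac12\max\{x_i,x_i^+\}^{-r-1}(x_i^+-x_i)^2 .
$$

Each of $\Phi_1,\Phi_2$ has the form $\sum_i\pi_i\Gamma(x_i)$ with $\pi\ge0$ and $\mathbf A\pi=0$. For $\Phi_1$ we have $\pi^T\nabla f=\sigma$. For $\Phi_2$ we have $\pi^T\nabla f\ge\sigma-3\sigma\eta(T-1)\ge-2\sigma$. By (1), inequality (18) holds with $E=e_v+\sum_j(1-\theta_j)e_{p_j}$.

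In (a), the numbers $v,v^+,p_j,p_j^+$ are at most $4\theta_j$, by (13) and Lemma 3.3. By (10) and Lemma 3.3(b),

$$
\big|(p_j^+-p_j)-(1-\theta_j)(v^+-v)\big|\ge\rho\theta_j .
$$

So either $v$ or $p_j$ changes by at least $\rho\theta_j/2$. Hence $E\ge\frac14(4\theta_j)^{-r-1}(\rho\theta_j/2)^2$, which gives (a).

For (b), note that $\Gamma$ is decreasing, $\Gamma(v/2)\ge0$ and $p_j\ge v/2$. If $u\le3/2$, then $w\ge v/2$. If $u\ge1$, then $\Gamma(u)\le0$. □

**Theorem 3.5** *Let $\beta>0$, $\delta\in(0,1)$, $R\ge6$, $G>0$ and $L\ge3\beta/\delta$.*

(a) *If $1<r<3/2$, $J\ge1$ and $n\ge2J+4$, then $N_r(\varepsilon)=\Omega\big(\varepsilon^{-1-J(3-2r)/3}\big)$.*

(b) *If $n\ge6$, there is $c>0$ such that $N_1(\varepsilon)\ge\exp(c/\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof* Take $T=\sigma/(2\varepsilon)$.

For (a), take $J+1$ consecutive blocks of $\lfloor K/(J+1)\rfloor$ steps among the first $K$ steps, numbered $0,\dots,J$. We claim that $\Phi_1=\Omega(T^{1+j\gamma})$ after block $j$.

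For $j=0$ this follows from (18) and Lemma 3.3(a). Suppose that it holds for $j-1$. Since $\Phi_1$ never decreases, Lemma 3.4(b) gives $v^{1-r}=\Omega(T^{1+(j-1)\gamma})$ throughout block $j$. Hence $v\le\theta_j$ there. By Lemma 3.4(a), this block increases $\Phi_1$ by

$$
\Omega\big(T\rho^2\theta_j^{1-r}\big)=\Omega\big(T^{1+j\gamma}\big),
$$

which proves the claim.

By Lemma 3.4(b), $\Gamma(v)=\Omega(T^{1+J\gamma})$ at $x^K$. The other terms of $\Phi_2$ sum to at least $-O(T)$. Hence $\Phi_2(x^K)=\Omega(T^{1+J\gamma})$.

By Lemma 3.2, none of $x^0,\dots,x^K$ is $\varepsilon$-optimal, and an $\varepsilon$-optimal iterate has $\Phi_2\le(J+1)\Gamma(\eta/2)=O(T)$. By (18), $\Phi_2$ loses at most $2\sigma$ per step, whatever the later steps are. So $\Omega(T^{1+J\gamma})$ further iterations are needed.

For (b), put $B=3\sigma K/7=3\log(2/\theta_1)$. After $\lceil K/2\rceil$ steps we have $\Phi_1\ge B$. By Lemma 3.4(b), $v\le\theta_1$ from then until step $K$. Each of these $\lfloor K/2\rfloor$ steps has $E\ge\rho_0^2/512\ge10\sigma$. Therefore

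$$
\Phi_2(x^K)\ge-2\sigma K+10\sigma\lfloor K/2\rfloor\ge B.
$$

Now consider any regular iterate with $\Phi_1\ge B$ and $\Phi_2\ge B$. At least one case of Lemma 3.4(b) applies, so $v\le\theta_1$. Then $E\ge10\sigma$, and neither potential decreases. Also $v^+\le2\theta_1<\eta$, so $u^+\le3$ by Lemma 3.2(c). Thus the next iterate has the same properties, provided that $\tau^+\le3$.

By Lemma 3.3(c), this induction continues for all $k\le1/(24a_1)$. None of these iterates is $\varepsilon$-optimal. Since $1/a_1=\Omega(\exp(\sigma K/14))$, part (b) follows. □

These instances are nondegenerate, so they satisfy all the hypotheses of [1]. Indeed, $w$ and $u$ cannot both vanish. The equalities $p_j=q_j=0$ force a positive value of $v$, and this value is different for each $j$. Hence the columns of the positive variables have full rank at every feasible point.

## 4 The Resulting Classification

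Theorem 2.7, Proposition 3.1 and Theorem 3.5 together give the following.

**Theorem 4.1** *Fix $\beta>0$, $\delta\in(0,1)$, $n\ge6$, $R\ge6$, $G>0$ and $L\ge3\beta/\delta$. As $\varepsilon\to0$, the worst-case iteration count of GPAS on $\mathcal C(n,R,G,L)$ is as shown in Table 1.*

Table 1. Worst-case iteration count over all constraint matrices.

| Exponent | $N_r(\varepsilon)$ |
|---|---|
| $r=1$ | at least $\exp(c/\varepsilon)$, for some $c>0$ |
| $1<r<3/2$ | $\Omega\big(\varepsilon^{-1-(\lfloor n/2\rfloor-2)(3-2r)/3}\big)$ |
| $r=3/2$, with $\beta$ as in Theorem 2.7(b) | $\Theta(\varepsilon^{-1})$ |
| $3/2<r<2$ | $\Theta(\varepsilon^{-1})$ |
| $r=2$ | $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ |
| $r>2$ | $\Theta(\varepsilon^{1-r})$ |

Only the first two rows use the condition $L\ge3\beta/\delta$. For the values $\beta=0.001$ and $\delta=0.99$ used in [1], it holds whenever $L\ge0.004$. Moreover, $G$ may be arbitrarily small in Theorem 3.5. So the condition on $\beta$ in Theorem 2.7(b) does not prevent the slow behaviour below $3/2$.

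## 5 Conclusions and Open Questions

Under the hypotheses of Theorem 4.1, every exponent in $(3/2,2)$ attains the best worst-case order of the family, and both classical exponents are strictly worse. This gives a rigorous form of the advantage of intermediate exponents observed in [1].

The best average values reported there, $1.25$ and $1.37$, lie below $3/2$. Worst-case bounds do not contradict those experiments. They show that such exponents can be extremely slow on nondegenerate programs with badly scaled constraints.

We have not settled the following questions:

- whether the order at $r=3/2$ is $1/\varepsilon$ for every $\beta>0$;
- how the constant of Theorem 2.7(a) grows with $n$ when $r<2$ and $\beta$ is small;
- what the exact order is for $r<3/2$, and whether the transition stays at $3/2$ when $L<3\beta/\delta$.
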